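\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\emgf}{\varepsilon_{\mathsf{mgf}}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Second-Order Bias of the Inexact Langevin Algorithm\\ in KL and R\'enyi Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Inexact Langevin Algorithm (ILA) is the unadjusted Langevin algorithm run with an estimated score. Consider an $L$-smooth target on $\R^d$ with log-Sobolev constant $\alpha$, and let $\kappa=L/\alpha$. Yang and Wibisono showed that if the estimator is Lipschitz and its squared error has a finite Moment Generating Function (MGF), then step size $h$ causes a bias of order $dh$ in Kullback-Leibler (KL) divergence. We reduce this to $O\big(dL^2h^2(\kappa+\log\frac1{Lh})\big)$, for any measurable estimator satisfying the same MGF condition. We use neither convexity nor higher-order smoothness. The number of iterations needed for KL error $\varepsilon$ falls from $\tilde O(\kappa^2d/\varepsilon)$ to $\tilde O(\kappa^{3/2}\sqrt{d/\varepsilon})$; to our knowledge this is new even when the score is exact. We prove a corresponding bound in R\'enyi divergence of every finite order under MGF error, which answers a question of Yang and Wibisono. A family of examples shows that the term $\kappa dL^2h^2$ cannot be improved.
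\end{abstract}

\section{Introduction}

The Unadjusted Langevin Algorithm (ULA) samples from a distribution $\nu$ using its score $\nabla\log\nu$. When the score is learned from data, as in score-based generative modeling, the same iteration is run with an estimate and is called the Inexact Langevin Algorithm (ILA). Its output is biased both by the estimation error and by the step size $h$. Yang and Wibisono~\cite{YW} bounded the two effects uniformly in time, assuming that $\nu$ is smooth and satisfies a log-Sobolev inequality (LSI), and that the score error is sub-Gaussian.

Their condition on the error is now known to be necessary~\cite{GTYZ}. Their discretization term, however, is of order $dh$, whereas for a Gaussian target the true KL bias is of order $dh^2$. This gap is the difference between $d$ and $\sqrt d$ iterations. We show that the Gaussian order holds for every smooth LSI target, up to a logarithm.

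\subsection{Related work}

Let $\nu$ be $L$-smooth and $\alpha$-LSI, and let $\kappa=L/\alpha$. For an $L_s$-Lipschitz estimator with MGF error $\emgf$, the main result on ILA in~\cite[Theorem 2]{YW} states that
\begin{equation}\label{eq:YW}
H_\nu(\rho_k)\le e^{-\alpha hk/4}H_\nu(\rho_0)+\frac{128L_s(L_s+L)}{\alpha}\,dh+\frac{8}{3\alpha}\emgf^2
\end{equation}
when $h<\min(\frac{\alpha}{12L_sL},\frac1{2\alpha})$. That paper obtains a R\'enyi bound under $L^\infty$ error, and leaves open whether MGF error suffices. Errors that are only small in $L^2$ allow guarantees over a limited time horizon~\cite{LLT}, but moment bounds are insufficient in general~\cite{CCSW}, whatever the algorithm~\cite{GTYZ}. A static bound on the R\'enyi divergence between two densities by the MGF of the difference of their scores appears in~\cite[Lemma 5.5]{LC}.

With the exact score, the best bounds we know for ULA under LSI and smoothness alone are those of Vempala and Wibisono~\cite{VW} in KL divergence and Chewi et al.~\cite{CEL} in R\'enyi divergence. Both have bias of order $dh$. Under additional regularity, Mou et al.~\cite{MFWB} obtained order $h^2$ in KL divergence, and \cite{LZT,YWang} obtained order $\sqrt d\,h$ in the Wasserstein distance $W_2$. On a finite time horizon, Bencheikh and Jourdain~\cite{BJ} proved order $h$ in total variation, up to a logarithm, for bounded drifts with an integrability condition on their divergence.

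The closest result to ours is due to Pedrotti and Whalley~\cite{PW}. For $\alpha$-strongly log-concave targets and the exact score, they proved that the limit of ULA satisfies $\alpha W_2^2\le36\,dL^2h^2$, with no condition on third derivatives. Xin and Zhang~\cite{XZ} proved related $W_2$ bounds for composite strongly convex potentials by writing the stationary error as a second-order residual; our identity~\eqref{eq:defect} is of a similar kind. These arguments rely on convexity and do not bound KL divergence. Finally, other algorithms with exact gradients need far fewer queries than ULA, see e.g.~\cite{Guo}. Our subject is the behavior of ILA and ULA themselves.

\subsection{Contributions}

\begin{enumerate}
\item We replace the $O(dh)$ term in~\eqref{eq:YW} by $\tilde O(dh^2)$ and remove the Lipschitz assumption on the estimator (Theorem~\ref{thm:kl}). The decay rate, the MGF condition and the score error term are unchanged. Table~\ref{tab} compares the resulting complexity with earlier ones.
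\item We prove a time-uniform bound in R\'enyi divergence under MGF error, again with bias $\tilde O(dh^2)$ (Theorem~\ref{thm:renyi}). The order of the MGF that we require is optimal up to a universal constant (Example~\ref{ex}).
\item We construct targets on which ULA has KL bias at least of order $\kappa dL^2h^2$ (Theorem~\ref{thm:lower}). So our bias bound is sharp in $\kappa$, $d$ and $h$ jointly, apart from the logarithm added to $\kappa$.
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Bounds for $L$-smooth targets, omitting constants and logarithms. For~\cite{YW} we take $L_s\asymp L$. The R\'enyi order is fixed. The last column is the number of iterations for error $\varepsilon$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Reference & Target & Score & Error & Step size bias & Iterations\\
\hline
\cite{VW,CEL} & LSI & exact & KL, R\'enyi & $\kappa dLh$ & $\kappa^2d/\varepsilon$\\
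\cite{YW} & LSI & Lipschitz, MGF & KL & $\kappa dLh$ & $\kappa^2d/\varepsilon$\\
\cite{YW} & LSI & Lipschitz, $L^\infty$ & R\'enyi & $\kappa dLh$ & $\kappa^2d/\varepsilon$\\
\cite{PW} & str.\ log-concave & exact & $\alpha W_2^2$ & $dL^2h^2$ & $\kappa\sqrt{d/\varepsilon}$\\
\hline
This paper & LSI & MGF & KL, R\'enyi & $\kappa dL^2h^2$ & $\kappa^{3/2}\sqrt{d/\varepsilon}$\\
\hline
\end{tabular}
\end{table}

\section{Problem setting}

\subsection{Sampling with exact and inexact score functions}

The target is a probability density $\nu\propto e^{-f}$ on $\R^d$, with score $s_\nu=-\nabla f$. Given a measurable map $s\colon\R^d\to\R^d$ and $x_0\sim\rho_0$, ILA is the iteration
\begin{equation}\label{eq:ILA}
x_{k+1}=x_k+h\,s(x_k)+\sqrt{2h}\,z_k ,
\end{equation}
where the $z_k$ are independent $\N(0,I_d)$ vectors. We write $\rho_k$ for the law of $x_k$ and $\hat P$ for the transition kernel. ULA is the case $s=s_\nu$, and its kernel is denoted by $P$. Kernels act on measures from the right ($\rho P$) and on functions from the left ($Pu$), and $P_x$ is the law after one step from $x$.

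\subsection{Notations and definitions}

For $\rho\ll\pi$, the KL divergence and the R\'enyi divergence of order $q>1$ are
\[
H_\pi(\rho)=\int\log\frac{d\rho}{d\pi}\,d\rho,\qquad
R_{q,\pi}(\rho)=\frac1{q-1}\log\int\Big(\frac{d\rho}{d\pi}\Big)^qd\pi .
\]
Otherwise both are $+\infty$. We set $R_{1,\pi}=H_\pi$. For $v>1$, the conjugate exponent is $v^*=v/(v-1)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\tilde O$ also hides logarithms.

\subsection{Assumptions}

\begin{assumption}[LSI]\label{a:lsi}
The target is $\alpha$-LSI for some $\alpha>0$: for all $\rho$, we have $H_\nu(\rho)\le\frac1{2\alpha}\E_\rho\|\nabla\log\frac\rho\nu\|^2$.
\end{assumption}

\begin{assumption}[$L$-smoothness]\label{a:smooth}
The gradient $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[MGF error of order $r$]\label{a:mgf}
The estimator satisfies
\[
\emgf^2:=\frac1r\log\E_\nu\exp\big(r\|s-s_\nu\|^2\big)<\infty .
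\]
\end{assumption}

The first two assumptions imply $\kappa=L/\alpha\ge1$ (Fact~\ref{f:lsi}). For $0<h\le1/L$ we define
\begin{equation}\label{eq:delta}
\delta=L^2h^2\Big(\kappa+\log\frac1{Lh}\Big).
\end{equation}

\section{Main results}

\subsection{Convergence of ILA in KL divergence}

\begin{theorem}[Second-order bias in KL divergence]\label{thm:kl}
Let Assumptions~\ref{a:lsi}--\ref{a:mgf} hold with $r=9/\alpha$. Suppose $0<h\le1/L$ and $\delta\le10^{-6}$. Then for every $k\ge0$, ILA~\eqref{eq:ILA} satisfies
\[
H_\nu(\rho_k)\le\frac43e^{-\alpha hk/4}H_\nu(\rho_0)+C\,dL^2h^2\Big(\kappa+\log\frac1{Lh}\Big)+\frac8{3\alpha}\emgf^2 ,
\]
where $C$ is a universal constant. One may take $C=2\cdot10^4$.
\end{theorem}

We have not optimized the constants. Up to a logarithm, the step size may be of order $1/(L\sqrt\kappa)$, whereas~\eqref{eq:YW} needs $h\lesssim1/(L\kappa)$ when $L_s\asymp L$.

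\begin{corollary}\label{cor}
Let Assumptions~\ref{a:lsi}--\ref{a:mgf} hold with $r=9/\alpha$. Let $0<\varepsilon\le1$, and suppose $\emgf^2\le\alpha\varepsilon/8$. Put $\Lambda=\kappa+\log(d/\varepsilon)$ and $h=\frac cL\sqrt{\varepsilon/(d\Lambda)}$, with $c>0$ a small universal constant. Then $H_\nu(\rho_k)\le\varepsilon$ for all
\[
k\ge\frac{4\kappa}{c}\sqrt{\frac{d\Lambda}{\varepsilon}}\,\log\frac{4H_\nu(\rho_0)}{\varepsilon}.
\]
\end{corollary}

We outline the argument here; complete proofs are in Appendix~\ref{app:upper}.

\begin{proof}[Proof sketch of Theorem~\ref{thm:kl}]
The proofs in~\cite{VW,CEL,YW} follow the divergence from $\nu$, and pay at each step for the difference between $\nu P$ and $\nu$. We follow the divergence from a measure that is much closer to being invariant. It is obtained by running exact ULA from $\nu$ for a time of order $1/L$. Define
\begin{equation}\label{eq:ref}
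\pi_j=\nu P^j,\qquad m=\Big\lfloor\frac1{20Lh}\Big\rfloor-1,\qquad \Pi_k=\pi_{\min(k,m)} .
\end{equation}
The run is short enough that $\pi_m$ inherits LSI from $\nu$. It is long enough that the noise smooths the defect $\pi_mP-\pi_m=(\nu P-\nu)P^m$.

In the four lemmas below, Assumptions~\ref{a:lsi} and~\ref{a:smooth} hold, $h\le1/L$, and $\delta\le10^{-6}$. Let $T(x)=x-h\nabla f(x)$, and let $P^{(\theta)}$ be the ULA kernel with step size $\theta$. For a random vector $Z$ in $\R^d$ we use the Orlicz norm
\[
\|Z\|_\Psi=\inf\big\{\sigma>0:\ \E\exp(\|Z\|^2/\sigma^2)\le e^d\big\}.
\]
The first lemma quantifies the smoothing. It bounds the speed at which the final law moves when the length of the \emph{first} step is varied.

\begin{lemma}\label{lem:vel}
Suppose also that $f$ is $C^\infty$ with bounded derivatives of all orders $\ge2$. Let $0\le n<m$ and $0<\theta<h$. There is a pair of random vectors $(Y,W)$ with $Y\sim T_\#(\nu P^{(\theta)}P^n)$ such that, for all $\phi\in C_b^\infty(\R^d)$,
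\[
\frac{d}{d\theta}\int\phi\;dT_\#(\nu P^{(\theta)}P^n)=\E\langle\nabla\phi(Y),W\rangle,
\qquad\text{and}\qquad \|W\|_\Psi\le5L\sqrt{\frac h{n+1}} .
\]
\end{lemma}

For $n\approx m$ this speed is smaller by a factor of order $\sqrt{Lh}$ than for $n=0$. Its square enters the entropy estimate, which gives the extra power of $h$. To use it, we shrink the first step of the reference chain while growing a new last step. Gross's argument~\cite{Gross} along this curve of measures gives approximate hypercontractivity. Let $\mathcal U$ be the set of measurable functions $u$ with $0<\inf u\le\sup u<\infty$.

\begin{lemma}\label{lem:hyp}
Let $\ell\in\{0,1,2\}$ and let $j\ge1$ be an integer with $j-1+\ell\le m$. Put $\sigma^2=25\ell^2L^2h/j$. Suppose that $w\ge1$, $\lambda\in\R$ and $p$ satisfy
\[
\lambda\le\frac{2\alpha}{5w}-w\sigma^2,\qquad \min(p,\,pe^{\lambda h})\ge(2w)^* .
\]
Then for all $u\in\mathcal U$,
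\[
\|Pu\|_{L^{pe^{\lambda h}}(\pi_{j-1+\ell})}\le e^{w\sigma^2dh}\,\|u\|_{L^p(\pi_j)} .
\]
\end{lemma}

During one step of the chain, the reference index thus increases ($\ell=0$), stays fixed ($\ell=1$) or decreases ($\ell=2$). The last case lets us compare the reference measures with $\nu$.

\begin{lemma}\label{lem:close}
If $v\ge2$ and $800v^2\delta\le1$, then $R_{v,\nu}(\pi_n)\le432\,vd\delta$ for $0\le n\le m$.
\end{lemma}

The other two cases give a contraction for ILA. The estimator enters only through the divergence between the Gaussians $\hat P_x$ and $P_x$, so it needs no regularity.

\begin{lemma}\label{lem:step}
Let $w\ge1$ satisfy $w^2\delta\le10^{-5}$, and let Assumption~\ref{a:mgf} hold with $r=9w^2/\alpha$. Then for all $k\ge0$,
\[
R_{w,\Pi_{k+1}}(\rho_{k+1})\le\Big(1-\frac{\alpha h}{4w}\Big)R_{w,\Pi_k}(\rho_k)+2100\,w\alpha h\,d\delta+\frac{wh}2\emgf^2 .
\]
\end{lemma}

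The theorem follows by iterating Lemma~\ref{lem:step} with $w=1$ and passing from $\Pi_k$ to $\nu$ with Lemma~\ref{lem:close}.
\end{proof}

\subsection{Convergence in R\'enyi divergence}

The same lemmas handle all orders, and Theorem~\ref{thm:kl} is the case $q=1$ of the following result.

\begin{theorem}[Second-order bias in R\'enyi divergence under MGF error]\label{thm:renyi}
Let $q\ge1$ and $w=(4q-1)/3$. Let Assumptions~\ref{a:lsi}--\ref{a:mgf} hold with $r=9w^2/\alpha$. Suppose $0<h\le1/L$ and $q^2\delta\le10^{-6}$. Then for every $k\ge0$, with $C=2\cdot10^4$,
\[
R_{q,\nu}(\rho_k)\le\frac43e^{-\frac{\alpha hk}{4w}}R_{w,\nu}(\rho_0)+Cq^2\,dL^2h^2\Big(\kappa+\log\frac1{Lh}\Big)+\frac{8qw}{3\alpha}\emgf^2 .
\]
\end{theorem}

Note that the initial divergence has order $w\in[q,4q/3)$. Since $\emgf\le\sup_x\|s(x)-s_\nu(x)\|$ for every $r$, the theorem also covers $L^\infty$ error.

\begin{example}[The score error for a Gaussian target]\label{ex}
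Let $d=1$ and $\rho_0=\nu=\N(0,1/\alpha)$, and let $h<1/\alpha$.

If $s(x)=-\alpha x+b$, then $\emgf=|b|$, and $\rho_k$ is a Gaussian whose mean tends to $b/\alpha$. Hence $\liminf_kH_\nu(\rho_k)\ge\emgf^2/(2\alpha)$, and the last term of Theorem~\ref{thm:kl} has the right order.

If $s(x)=-\alpha(1-1/q)x$ with $q>1$, then $\emgf<\infty$ for every $r<q^2/(2\alpha)$. The variance of $\rho_k$ tends to a limit strictly larger than $q^*/\alpha$, so $R_{q,\nu}(\rho_k)=\infty$ for all large $k$. Thus Theorem~\ref{thm:renyi} needs $r\gtrsim q^2/\alpha$.
\end{example}

\subsection{A matching lower bound}

For Gaussian targets the bias is $O(dL^2h^2)$, and the bound of~\cite{PW} has no factor $\kappa$ either. Under LSI this factor is necessary.

\begin{theorem}[Lower bound on the bias]\label{thm:lower}
There is a universal $c>0$ with the following property. For all $d\ge4$ and $1\le K\le d$, there is a $1$-smooth, $(c/K)$-LSI distribution $\nu$ on $\R^d$ such that ULA, with any $\rho_0$ and any $0<h\le c/(Kd)$, satisfies
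\[
\limsup_{k\to\infty}H_\nu(\rho_k)\ge c\,Kdh^2 .
\]
\end{theorem}

Whenever $\log(1/h)\lesssim K$, for instance if $K\ge\log d$ and $h=c/(Kd)$, Theorems~\ref{thm:kl} and~\ref{thm:lower} agree up to a universal constant. The target is radial, and its radius fluctuates on the scale $\sqrt K$. Discretization adds an outward drift of order $h\sqrt d$, which the weak radial confinement amplifies. The proof is in Appendix~\ref{app:lower}.

\section{Conclusion and discussion}

Under LSI and a Lipschitz gradient, the step size contributes $\tilde O(\kappa dL^2h^2)$ to the KL and R\'enyi error of ILA, uniformly in time, and this order is attained. The estimator needs only a sub-Gaussian error.

Three questions remain. First, we do not know whether the term $\log\frac1{Lh}$ is needed; it comes from a single harmonic sum in Lemma~\ref{lem:close}. Second, for strongly log-concave targets, the bound on $\alpha W_2^2$ that follows from Theorem~\ref{thm:kl} and Talagrand's inequality is larger than that of~\cite{PW} by a factor of order $\kappa+\log\frac1{Lh}$. Our lower bound uses non-log-concave targets, so the factor $\kappa$ may be removable in KL divergence under convexity. Third, we have treated a fixed target. We have not extended the method to the time-dependent targets of diffusion models, which are also studied in~\cite{YW}.

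\begin{thebibliography}{MFWB19}\small
\bibitem[BJ20]{BJ} O. Bencheikh and B. Jourdain, \emph{Convergence in total variation of the Euler-Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise}, arXiv:2005.09354.
\bibitem[CC09]{CC} E. Carlen and D. Cordero-Erausquin, \emph{Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities}, Geom. Funct. Anal. 19 (2009).
\bibitem[CCSW26]{CCSW} D. Y. Cao, A. Y. Chen, K. Sridharan and Y. Wu, \emph{On the robustness of Langevin dynamics to score function error}, arXiv:2603.11319.
\bibitem[CEL+25]{CEL} S. Chewi, M. A. Erdogdu, M. Li, R. Shen and M. S. Zhang, \emph{Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev}, Found. Comput. Math. 25 (2025).
\bibitem[EH14]{EH} T. van Erven and P. Harremo\"es, \emph{R\'enyi divergence and Kullback-Leibler divergence}, IEEE Trans. Inform. Theory 60 (2014).
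\bibitem[EL94]{EL} K. D. Elworthy and X.-M. Li, \emph{Formulae for the derivatives of heat semigroups}, J. Funct. Anal. 125 (1994).
\bibitem[Gro75]{Gross} L. Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. 97 (1975).
\bibitem[GTYZ26]{GTYZ} A. Gu, K. Tian, H. Yang and Y. Zhu, \emph{The tractability landscape of sampling with inexact scores}, arXiv:2607.19004.
\bibitem[GYH+26]{Guo} W. Guo, B. Yuan, Y. He, J. Liang, M. Tao and Y. Chen, \emph{Subpolynomial-query proximal sampling beyond log-concavity}, arXiv:2611.03442.
\bibitem[HS87]{HS} R. Holley and D. Stroock, \emph{Logarithmic Sobolev inequalities and stochastic Ising models}, J. Stat. Phys. 46 (1987).
\bibitem[LC26]{LC} L. Liu and S. Chewi, \emph{A proximal gradient algorithm for composite log-concave sampling}, arXiv:2605.12461.
\bibitem[LLT22]{LLT} H. Lee, J. Lu and Y. Tan, \emph{Convergence for score-based generative modeling with polynomial complexity}, arXiv:2206.06227.
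\bibitem[LZT22]{LZT} R. Li, H. Zha and M. Tao, \emph{Sqrt(d) dimension dependence of Langevin Monte Carlo}, ICLR 2022.
\bibitem[MFWB19]{MFWB} W. Mou, N. Flammarion, M. J. Wainwright and P. L. Bartlett, \emph{Improved bounds for discretization of Langevin diffusions: near-optimal rates without convexity}, arXiv:1907.11331.
\bibitem[PW26]{PW} F. Pedrotti and P. A. Whalley, \emph{Wasserstein mixing time of the unadjusted Langevin algorithm}, arXiv:2608.02430.
\bibitem[VW19]{VW} S. Vempala and A. Wibisono, \emph{Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices}, arXiv:1903.08568.
\bibitem[XZ26]{XZ} Y. Xin and Z. Zhang, \emph{Near-linear accuracy bounds for Moreau--Yosida unadjusted Langevin sampling}, arXiv:2609.40193.
\bibitem[YW22]{YW} K. Y. Yang and A. Wibisono, \emph{Convergence of the inexact Langevin algorithm in KL divergence with application to score-based generative models}, arXiv:2211.01512.
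\bibitem[YW25]{YWang} B. Yang and X. Wang, \emph{Non-asymptotic error bounds in $\mathcal W_2$-distance with sqrt(d) dimension dependence and first order convergence for Langevin Monte Carlo beyond log-concavity}, ICML 2025.
\end{thebibliography}

\appendix

\section{Review of standard facts}

\begin{fact}[Donsker--Varadhan]\label{f:dv}
If $\phi$ is measurable and bounded below, then $\E_\eta\phi\le H_\pi(\eta)+\log\E_\pi e^\phi$. Moreover, $H_\pi(\eta)$ is the supremum of $\E_\eta\phi-\log\E_\pi e^\phi$ over bounded measurable $\phi$.
\end{fact}

\begin{fact}[{\cite[Theorem 30]{EH}}]\label{f:var}
For $v>1$,
\[
R_{v,\pi}(\rho)=\sup\big\{H_\pi(\eta)-v^*H_\rho(\eta):\ H_\rho(\eta)<\infty\big\}.
\]
In particular, $H_\pi(\eta)\le v^*H_\rho(\eta)+R_{v,\pi}(\rho)$ for every $\eta$.
\end{fact}

\begin{fact}[Log-Sobolev constants]\label{f:lsi}
Suppose $\mu$ is $(1/A)$-LSI. Its image under a $b$-Lipschitz map is $1/(b^2A)$-LSI, and $\mu*\N(0,2tI_d)$ is $1/(A+2t)$-LSI~\cite{VW}. A probability measure proportional to $e^{g}\mu$ is $(e^{\inf g-\sup g}/A)$-LSI~\cite{HS}. Under Assumptions~\ref{a:lsi} and~\ref{a:smooth}, $\alpha\le L$.
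\end{fact}

For the last claim, integration by parts and the Poincar\'e inequality, applied to the first coordinate, give $1=\mathrm{Cov}_\nu(x_1,\partial_1f)^2\le\mathrm{Var}_\nu(x_1)\,\E_\nu\partial_1^2f\le L/\alpha$.

\begin{fact}[The norm $\|\cdot\|_\Psi$]\label{f:psi}
The functional $\|\cdot\|_\Psi$ is a norm, monotone in $\|Z\|$, with the following properties.
\begin{enumerate}
\item[(a)] If $0\le t\|Z\|_\Psi^2\le1$, then $\E e^{t\|Z\|^2}\le e^{td\|Z\|_\Psi^2}$.
\item[(b)] If $\E e^{\langle y,Z\rangle}\le e^{b^2\|y\|^2/2}$ for all $y\in\R^d$, then $\|Z\|_\Psi\le2b$.
\item[(c)] If $\xi\sim\nu$ and Assumption~\ref{a:smooth} holds, then $\|\nabla f(\xi)\|_\Psi\le2\sqrt L$.
\end{enumerate}
\end{fact}

\begin{proof}
It is a Luxemburg norm, and (a) is Jensen's inequality. For (b), take an independent $z\sim\N(0,I_d)$. Then $\E e^{\|Z\|^2/(4b^2)}=\E e^{\langle z,Z\rangle/(\sqrt2b)}\le\E e^{\|z\|^2/4}=2^{d/2}$. For (c), integrate $e^{-f(x-y)}\ge e^{-f(x)+\langle y,\nabla f(x)\rangle-L\|y\|^2/2}$ in $x$ and apply (b).
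\end{proof}

\section{Proof of Theorems~\ref{thm:kl} and~\ref{thm:renyi}}\label{app:upper}

Since $L^2h^2\le\delta\le10^{-6}$, we have $\alpha h\le Lh\le10^{-3}$. The integer $m$ in~\eqref{eq:ref} therefore satisfies
\begin{equation}\label{eq:m}
(m+1)Lh\le\frac1{20},\qquad m\ge\frac1{40Lh}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:vel}}

\begin{proof}
Take independent $\xi\sim\nu$ and $z_0,\dots,z_n\sim\N(0,I_d)$. Define
\[
X_0=\xi-\theta\nabla f(\xi)+\sqrt{2\theta}\,z_0,\qquad X_i=T(X_{i-1})+\sqrt{2h}\,z_i\quad(1\le i\le n),\qquad Y=T(X_n).
\]
Then $Y$ has the required law. Put $M=\nabla^2f(\xi)$, $M_i=\nabla^2f(X_i)$ and $A_i=I_d-hM_i$. The Jacobians of $X_0\mapsto X_i$ and of $X_i\mapsto Y$ are, respectively,
\[
D_i=A_{i-1}\cdots A_0,\qquad S_i=A_n\cdots A_i .
\]
We set $S_{n+1}=I_d$. By~\eqref{eq:m}, all $D_i$ and $S_i$ have operator norm at most $e^{1/20}<2$.

\medskip\noindent\emph{Step 1: the defect of the first step.}
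Let $G\in C_b^\infty$ and $N_0=z_0/\sqrt{2\theta}$. Then $\frac d{d\theta}\E G(X_0)=\E\langle\nabla G(X_0),N_0-\nabla f(\xi)\rangle$. Integration by parts in $z_0$ and in $\xi$, respectively, gives
\[
\E\langle\nabla G(X_0),N_0\rangle=\E\Delta G(X_0),\qquad
\E\langle\nabla G(X_0),\nabla f(\xi)\rangle=\E\tr\big(\nabla^2G(X_0)(I_d-\theta M)\big).
\]
Subtracting, and integrating by parts in $z_0$ once more, we obtain
\begin{equation}\label{eq:defect}
\frac d{d\theta}\E G(X_0)=\theta\,\E\tr\big(M\nabla^2G(X_0)\big)=\theta\,\E\langle\nabla G(X_0),MN_0\rangle .
\end{equation}
This computation needs only that $\nabla f$ is Lipschitz. Now take $G(x)=\E[\phi(Y)\mid X_0=x]$, whose gradient is $\E[S_0^\top\nabla\phi(Y)\mid X_0=x]$. Telescoping gives $S_0=I_d-h\sum_{i=0}^nS_{i+1}M_i$, so
\begin{equation}\label{eq:tele}
\frac d{d\theta}\E\phi(Y)=\theta\,\E\langle\nabla\phi(Y),MN_0\rangle-\theta h\sum_{i=0}^n\E\langle\nabla\phi(Y),S_{i+1}M_iMN_0\rangle .
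\end{equation}

\medskip\noindent\emph{Step 2: averaging the weight over later noise.}
We use a discrete form of the Bismut--Elworthy--Li formula~\cite{EL}. For $1\le i\le n$, let
\[
N_i=\frac1{i\sqrt{2h}}\sum_{l=1}^iD_l^\top z_l .
\]
Let $F=F(\xi,X_i,z_{i+1},\dots,z_n)$ be a bounded scalar function with bounded gradient $\nabla F$ in the argument $X_i$. Integration by parts in $z_0$ gives $\E[FN_0]=\E[D_i^\top\nabla F]$. For $1\le l\le i$, the matrix $D_l$ depends only on $\xi,z_0,\dots,z_{l-1}$. So integration by parts in $z_l$ gives
\[
\frac1{\sqrt{2h}}\E[F\,D_l^\top z_l]=\E\big[D_l^\top(A_{i-1}\cdots A_l)^\top\nabla F\big]=\E[D_i^\top\nabla F].
\]
Averaging over $l$ yields $\E[FN_0]=\E[FN_i]$.

The vector $MM_iS_{i+1}^\top\nabla\phi(Y)$ is a function of $(\xi,X_i,z_{i+1},\dots,z_n)$, and $M\nabla\phi(Y)$ is a function of $(\xi,X_n)$. Apply the last identity to their coordinates; for index $0$ there is nothing to do. Then~\eqref{eq:tele} becomes $\frac d{d\theta}\E\phi(Y)=\E\langle\nabla\phi(Y),W\rangle$, with
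\[
W=\theta MN_n-\theta h\sum_{i=0}^nS_{i+1}M_iMN_i .
\]
This vector involves neither $\phi$ nor any third derivative of $f$.

\medskip\noindent\emph{Step 3: the size of $W$.}
For $i\ge1$, successive conditioning gives $\E e^{\langle y,N_i\rangle}\le e^{\|y\|^2/(ih)}$. By Fact~\ref{f:psi}(b), $\|N_i\|_\Psi\le2\sqrt{2/(ih)}$, and also $\theta\|N_0\|_\Psi\le\sqrt{2\theta}$. Hence $\theta\|N_i\|_\Psi\le4\sqrt{h/(i+1)}$ for all $0\le i\le n$. Using $\sum_{i=0}^n(i+1)^{-1/2}\le2\sqrt{n+1}$ and~\eqref{eq:m}, we conclude that
\[
\|W\|_\Psi\le4L\sqrt{\frac h{n+1}}+2hL^2\cdot8\sqrt{h(n+1)}
=4L\sqrt{\frac h{n+1}}\,\big(1+4Lh(n+1)\big)\le5L\sqrt{\frac h{n+1}} .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hyp}}

\begin{proof}
Assume first that $f$ is as in Lemma~\ref{lem:vel} and that $u\in\mathcal U\cap C_b^\infty$.

\medskip\noindent\emph{Step 1: a curve of measures.}
Let $Q_t$ denote convolution with $\N(0,2tI_d)$, so that $Pu=(Q_hu)\circ T$. Extend the reference measures to real indices by $\pi_{n+\theta/h}=\nu P^{(\theta)}P^n$ for $0\le\theta\le h$. This agrees with~\eqref{eq:ref} at integers and is weakly continuous in the index. For $0\le t\le h$, set
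\[
a(t)=j-1+\ell\Big(1-\frac th\Big),\qquad \mu_t=(T_\#\pi_{a(t)})Q_t .
\]
Then $\mu_0=T_\#\pi_{j-1+\ell}$ and $\mu_h=\pi_j$.

Each $\mu_t$ arises from $\nu$ by at most $m+1$ operations, each a $(1+Lh)$-Lipschitz map followed by a Gaussian convolution of variance at most $2h$. By Fact~\ref{f:lsi}, one operation turns a bound $A\ge1/L$ on the inverse LSI constant into $(1+Lh)^2A+2h\le e^{4Lh}A$. By~\eqref{eq:m}, $\mu_t$ therefore satisfies LSI with constant
\begin{equation}\label{eq:lsimu}
e^{-1/5}\alpha>\tfrac45\alpha .
\end{equation}

If $\ell\ge1$, then for all but finitely many $t$ we have $a(t)=n+\theta/h$ with $j-1\le n<m$, $0<\theta<h$ and $d\theta/dt=-\ell$. Apply Lemma~\ref{lem:vel} to $Q_t\phi$. Put $W_t=-\ell W$ and $Y_t=Y+\sqrt{2t}\,z$, with $z$ an independent standard Gaussian. Then for $\phi\in C_b^\infty$,
\begin{equation}\label{eq:curve}
\frac d{dt}\E_{\mu_t}\phi=\E_{\mu_t}\Delta\phi+\E\langle\nabla\phi(Y_t),W_t\rangle,\qquad Y_t\sim\mu_t,\qquad\|W_t\|_\Psi\le\sigma .
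\end{equation}
If $\ell=0$, the same holds with $W_t=0$.

\medskip\noindent\emph{Step 2: differentiating the norm.}
Let $u_t=Q_{h-t}u$, $p_t=pe^{\lambda(h-t)}$ and $\Phi(t)=\log\|u_t\|_{L^{p_t}(\mu_t)}$. The function $\Phi$ is continuous on $[0,h]$ and differentiable outside a finite set. The lemma asserts that $\Phi(0)\le\Phi(h)+w\sigma^2dh$. For fixed $t$, write
\[
g=\frac{u_t^{p_t}}{\E_{\mu_t}u_t^{p_t}},\qquad \mathcal E=\E_{\mu_t}[g\log g],\qquad \mathcal I=\E_{\mu_t}\frac{\|\nabla g\|^2}g .
\]
We have $\partial_tu_t=-\Delta u_t$, and $\Delta(u^p)-pu^{p-1}\Delta u=(1-\frac1p)\|\nabla u^p\|^2/u^p$ for any smooth positive $u$. With~\eqref{eq:curve}, these give
\[
p_t\Phi'(t)=-\lambda\mathcal E+\Big(1-\frac1{p_t}\Big)\mathcal I+\E\langle\nabla g(Y_t),W_t\rangle .
\]
Tilting the law of $(Y_t,W_t)$ by the density $g(Y_t)$ costs KL divergence $\mathcal E$. Hence Young's inequality and Fact~\ref{f:dv} give
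\[
\big|\E\langle\nabla g(Y_t),W_t\rangle\big|\le\frac{\mathcal I}{4w}+w\,\E\big[g(Y_t)\|W_t\|^2\big]\le\frac{\mathcal I}{4w}+w\sigma^2(\mathcal E+d).
\]
By hypothesis $1-1/p_t\ge1/(2w)$, and by~\eqref{eq:lsimu} $\mathcal I\ge\frac85\alpha\mathcal E$. Therefore
\[
p_t\Phi'(t)\ge\Big(\frac{2\alpha}{5w}-w\sigma^2-\lambda\Big)\mathcal E-w\sigma^2d\ge-w\sigma^2d .
\]
Since $p_t\ge1$, we get $\Phi'\ge-w\sigma^2d$, and integration proves the claim.

\medskip\noindent\emph{Step 3: removing the extra regularity.}
Let $f_\tau$ be the convolution of $f$ with a smooth even probability density supported in the ball of radius $\tau$. It is $L$-smooth, has the regularity required in Lemma~\ref{lem:vel}, and satisfies $|f_\tau-f|\le L\tau^2/2$ and $\|\nabla f_\tau-\nabla f\|\le L\tau$. By Fact~\ref{f:lsi}, the measure proportional to $e^{-f_\tau}$ is $\alpha e^{-L\tau^2}$-LSI. As the inequality in~\eqref{eq:lsimu} is strict, Steps 1 and 2 apply to $f_\tau$ with the same constants when $\tau$ is small. As $\tau\to0$, the target and the kernels $P_x$ converge in total variation, uniformly in $x$. Hence so does each $\pi_j$, and the inequality passes to the limit.

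Finally, any $u\in\mathcal U$ is a Lebesgue-a.e.\ limit of its mollifications, which have the same upper and lower bounds. All $\pi_j$ and $P_x$ have densities, so dominated convergence extends the inequality to $u$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:close}}

\begin{proof}
The case $n=0$ is trivial, so let $n\ge1$. Put $w=2v$, so that $200w^2\delta\le1$.

\medskip\noindent\emph{Step 1: from $\pi_n$ to $\pi_1$.}
Let $i=\lceil n/2\rceil$ and $u\in\mathcal U$. Starting with $p=w^*$, apply Lemma~\ref{lem:hyp} successively to $u,Pu,\dots$, with $\ell=2$ and $j=1,\dots,i-1$. If $n$ is even, apply it once more with $\ell=1$ and $j=i$. There are $n-i$ applications in all. Denote by $\sigma_j$ the value of $\sigma$ in the $j$-th one, and take $\lambda=-w\sigma_j^2$ there. We have
\[
\sum_j\sigma_j^2h\le100L^2h^2(1+\log m)\le100\delta .
\]
So every exponent that occurs is at least $w^*e^{-100w\delta}\ge w^*e^{-1/(2w)}\ge(2w)^*$, where we used $w^*/(2w)^*=\frac{2w-1}{2w-2}\ge e^{1/(2w)}$. All the applications are thus valid, and
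\begin{equation}\label{eq:nto1}
\E_{\pi_n}u=\E_{\pi_i}P^{n-i}u\le e^{100wd\delta}\|u\|_{L^{w^*}(\pi_1)} .
\end{equation}

\medskip\noindent\emph{Step 2: from $\pi_1$ to $\nu$.}
This is a standard Girsanov estimate, as in~\cite{CEL}. Let $dZ_t=-\nabla f(Z_t)\,dt+\sqrt2\,dB_t$ with $Z_0\sim\nu$, so that $Z_t\sim\nu$ for all $t$. By Fact~\ref{f:psi}, for $t\le h$,
\[
\|Z_t-Z_0\|_\Psi\le2t\sqrt L+2\sqrt{2t}\le4\sqrt h .
\]
Let $\mathcal M=\frac1{\sqrt2}\int_0^h\langle\nabla f(Z_t)-\nabla f(Z_0),dB_t\rangle$. Its quadratic variation satisfies $[\mathcal M]\le\frac{L^2}2\int_0^h\|Z_t-Z_0\|^2dt$. Since $16w^2L^2h^2\le1$, Jensen's inequality and Fact~\ref{f:psi}(a) give
\[
\E e^{2w^2[\mathcal M]}\le\frac1h\int_0^h\E e^{w^2L^2h\|Z_t-Z_0\|^2}dt\le e^{16w^2L^2h^2d}.
\]
In particular, Novikov's condition holds. Under the measure with density $\mathcal D=e^{\mathcal M-[\mathcal M]/2}$, the process has drift $-\nabla f(Z_0)$, so $Z_h$ has law $\pi_1$. By data processing, Cauchy--Schwarz and the supermartingale bound $\E e^{2w\mathcal M-2w^2[\mathcal M]}\le1$,
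\[
\E_\nu\Big(\frac{\pi_1}\nu\Big)^w\le\E\mathcal D^w\le\big(\E e^{(2w^2-w)[\mathcal M]}\big)^{1/2}\le e^{8w^2d\delta}.
\]

\medskip\noindent\emph{Step 3: conclusion.}
By H\"older's inequality and $(w^*)^2\le v^*$, Step 2 gives $\|u\|_{L^{w^*}(\pi_1)}\le e^{8wd\delta}\|u\|_{L^{v^*}(\nu)}$. Together with~\eqref{eq:nto1} and duality, this yields $\log\|\pi_n/\nu\|_{L^v(\nu)}\le108wd\delta=216vd\delta$. The divergence $R_{v,\nu}(\pi_n)$ is $v^*\le2$ times this logarithm.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
We may assume $R_{w,\Pi_k}(\rho_k)<\infty$. Take $(\ell,j)=(0,k+1)$ if $k<m$, and $(\ell,j)=(1,m)$ otherwise. By~\eqref{eq:m}, in both cases $\sigma^2\le1000L^3h^2\le1000\alpha\delta$, and so $w\sigma^2\le0.01\alpha/w$. Lemma~\ref{lem:hyp} therefore applies with $p=(2w)^*\le2$ and $\lambda=0.39\alpha/w$. Writing $\tilde p=pe^{\lambda h}$, we get
\begin{equation}\label{eq:hyp}
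\log\|Pu\|_{L^{\tilde p}(\Pi_k)}\le\log\|u\|_{L^p(\Pi_{k+1})}+1000\,w\alpha h\,d\delta\qquad(u\in\mathcal U).
\end{equation}

\medskip\noindent\emph{Step 1: an entropy inequality.}
We use the duality between norm inequalities and entropy inequalities, as in~\cite{CC}. Let $\eta$ be a probability measure and $K$ any Markov kernel. For bounded measurable $\phi$, put $u=e^{\phi/p}$. Two applications of Fact~\ref{f:dv} give
\[
\E_{K_x}\phi\le pH_{P_x}(K_x)+p\log Pu(x),\qquad
\E_\eta\log Pu\le\frac1{\tilde p}H_{\Pi_k}(\eta)+\log\|Pu\|_{L^{\tilde p}(\Pi_k)} .
\]
Combine these with~\eqref{eq:hyp}, noting that $p\log\|u\|_{L^p(\Pi_{k+1})}=\log\E_{\Pi_{k+1}}e^\phi$. Taking the supremum over $\phi$ gives
\begin{equation}\label{eq:ent}
H_{\Pi_{k+1}}(\eta K)\le e^{-\lambda h}H_{\Pi_k}(\eta)+p\int H_{P_x}(K_x)\,\eta(dx)+2000\,w\alpha h\,d\delta .
\end{equation}

\medskip\noindent\emph{Step 2: the score error.}
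By Facts~\ref{f:dv} and~\ref{f:var}, and Lemma~\ref{lem:close} with $v=2$,
\[
\E_\eta\|s-s_\nu\|^2\le\emgf^2+\frac{H_\nu(\eta)}r\le\emgf^2+\frac\alpha{9w^2}\big(2H_{\Pi_k}(\eta)+864\,d\delta\big).
\]
Set $\gamma=1-\frac{\alpha h}{4w}$ and $b=2100\,w\alpha h\,d\delta+\frac{wh}2\emgf^2$. Since $e^{-0.39y}+y/9\le1-y/4$ for $0\le y\le10^{-3}$, we obtain
\begin{equation}\label{eq:absorb}
e^{-\lambda h}H_{\Pi_k}(\eta)+\frac{wh}2\E_\eta\|s-s_\nu\|^2+2000\,w\alpha h\,d\delta\le\gamma H_{\Pi_k}(\eta)+b .
\end{equation}
Also, $\hat P_x$ and $P_x$ are Gaussians with the same covariance $2hI_d$, so for all $v\ge1$,
\begin{equation}\label{eq:gauss}
R_{v,P_x}(\hat P_x)=\frac{vh}4\|s(x)-s_\nu(x)\|^2 .
\end{equation}
If $w=1$, then $p=2$, and the lemma follows from~\eqref{eq:ent}--\eqref{eq:gauss} with $\eta=\rho_k$ and $K=\hat P$.

\medskip\noindent\emph{Step 3: the case $w>1$.}
Fix $\eta'$ with $H_{\rho_{k+1}}(\eta')<\infty$. Define $\eta$ and $K$ by disintegrating the probability measure
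\[
\frac{d\eta'}{d\rho_{k+1}}(y)\,\rho_k(dx)\hat P_x(dy)=\eta(dx)K_x(dy).
\]
Then $\eta K=\eta'$. By the chain rule for KL divergence,
\[
H_{\rho_{k+1}}(\eta')=H_{\rho_k}(\eta)+\mathcal C,\qquad \mathcal C:=\int H_{\hat P_x}(K_x)\,\eta(dx).
\]
Both terms are finite, and so is $H_{\Pi_k}(\eta)$ by Fact~\ref{f:var}. Apply Fact~\ref{f:var} and~\eqref{eq:gauss} with $v=2w-1$. Since $pv^*=w^*$ and $pv=2w$,
\[
p\int H_{P_x}(K_x)\,\eta(dx)\le w^*\mathcal C+\frac{wh}2\E_\eta\|s-s_\nu\|^2 .
\]
Substituting this into~\eqref{eq:ent}, and using~\eqref{eq:absorb} and $0<\gamma\le1$, we find
\begin{align*}
H_{\Pi_{k+1}}(\eta')-w^*H_{\rho_{k+1}}(\eta')&\le\gamma H_{\Pi_k}(\eta)-w^*H_{\rho_k}(\eta)+b\\
&\le\gamma\big(H_{\Pi_k}(\eta)-w^*H_{\rho_k}(\eta)\big)+b\le\gamma R_{w,\Pi_k}(\rho_k)+b .
\end{align*}
By Fact~\ref{f:var}, the supremum of the left side over $\eta'$ is $R_{w,\Pi_{k+1}}(\rho_{k+1})$.
\end{proof}

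\subsection{Proof of the theorems and of Corollary~\ref{cor}}

\begin{proof}[Proof of Theorems~\ref{thm:kl} and~\ref{thm:renyi}]
We have $1\le w\le4q/3$, so $w^2\delta\le10^{-5}$. Iterating Lemma~\ref{lem:step} from $\Pi_0=\nu$ gives
\begin{equation}\label{eq:iter}
R_{w,\Pi_k}(\rho_k)\le e^{-\frac{\alpha hk}{4w}}R_{w,\nu}(\rho_0)+8400\,w^2d\delta+\frac{2w^2}\alpha\emgf^2 .
\end{equation}
Let $\beta=(4q)^*=\frac{4q}{3w}\le\frac43$. Lemma~\ref{lem:close} applies with $v=4q$. By Fact~\ref{f:var}, for every $\eta$,
\[
H_\nu(\eta)\le\beta H_{\Pi_k}(\eta)+R_{4q,\nu}(\Pi_k)\le\beta H_{\Pi_k}(\eta)+1728\,qd\delta .
\]
If $q=1$, take $\eta=\rho_k$. If $q>1$, insert $H_{\Pi_k}(\eta)\le w^*H_{\rho_k}(\eta)+R_{w,\Pi_k}(\rho_k)$, note that $\beta w^*=q^*$, and take the supremum over $\eta$ in Fact~\ref{f:var}. In both cases,
\[
R_{q,\nu}(\rho_k)\le\beta R_{w,\Pi_k}(\rho_k)+1728\,qd\delta .
\]
Now use~\eqref{eq:iter}, together with $\beta w^2=\frac43qw\le\frac{16}9q^2$ and $\frac{16}9\cdot8400+1728\le2\cdot10^4$.
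\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $\log\frac1{Lh}\le\log\frac1c+\Lambda$, so $\delta\le c^2(2+\log\frac1c)\,\varepsilon/d$. For small $c$, Theorem~\ref{thm:kl} applies and each of its three terms is at most $\varepsilon/3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $a=1/K$ and $b=\sqrt{d-1}$. Then $b^2\ge3$ and $b\sqrt a\ge1/2$. Let $f(x)=F(\|x\|)$, where
\[
F'(y)=\begin{cases}y,&0\le y\le b,\\[2pt] b^2/y+a(y-b),&y\ge b.\end{cases}
\]
The gradient of $f$ is continuous, and its Hessian is $I_d$ where $\|x\|<b$. Where $y=\|x\|>b$, the eigenvalues of the Hessian are $a-b^2/y^2$ and $b^2/y^2+a(1-b/y)$, which lie in $[-1,1]$. So $\nu\propto e^{-f}$ is $1$-smooth.

Write the densities of $\|x\|$ under $\N(0,I_d)$ and under $\nu$ as $e^{-V_0}/Z_0$ and $e^{-V}/Z$, normalized by $V_0(b)=V(b)=0$. Then $V_0'(y)=y-b^2/y$, and hence
\begin{equation}\label{eq:V0}
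V_0(y)\ge\tfrac12(y-b)^2,\qquad V_0'(y)\le2(y-b)_+ .
\end{equation}
Moreover, $V=V_0$ on $(0,b]$ and $V(y)=\frac a2(y-b)^2$ on $[b,\infty)$. It follows that $Z_0\asymp1$ and $Z\asymp\sqrt K$.

\subsection{The log-Sobolev constant}

\begin{lemma}\label{lem:radial}
The measure $\nu$ is $(c/K)$-LSI for a universal $c>0$.
\end{lemma}

\begin{proof}
Let $\psi$ be the increasing map of $(0,\infty)$ that carries the Gaussian radial law to that of $\nu$. Since $V'\le V_0'$, the second law stochastically dominates the first, so $\psi(t)\ge t$. Fix $t$ and write $y=\psi(t)$. Equality of the tail probabilities gives
\[
\psi'(t)=\frac Z{Z_0}e^{V(y)-V_0(t)}=\frac{\int_0^\infty e^{V(y)-V(y+\tau)}d\tau}{\int_0^\infty e^{V_0(t)-V_0(t+\tau)}d\tau}.
\]
If $V(y)\le V_0(t)+1$, the first expression is $\lesssim\sqrt K$. This covers the case $y\le b$, because $V=V_0$ decreases on $(0,b]$.

Otherwise $y>b$ and $V(y)>V_0(t)+1$. The numerator of the second expression is then at most $1/V'(y)=(2aV(y))^{-1/2}$. By~\eqref{eq:V0}, the denominator is at least $\int_0^\infty e^{-2(t-b)_+\tau-\tau^2}d\tau\gtrsim(1+V_0(t))^{-1/2}$. So again $\psi'(t)\lesssim\sqrt K$.

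Since $\psi(0+)=0$, also $\psi(t)/t\lesssim\sqrt K$. Thus $x\mapsto\psi(\|x\|)x/\|x\|$ is $O(\sqrt K)$-Lipschitz. It carries $\N(0,I_d)$, which is $1$-LSI~\cite{Gross}, to $\nu$, and Fact~\ref{f:lsi} applies.
\end{proof}

\subsection{The bias}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
\[
\varphi(y)=\chi\big(\sqrt a\,(y-b)\big),\qquad G(x)=\varphi(\|x\|),\qquad g=\frac{PG-G}h .
\]
For $i=1,2,3$, we have $|\varphi^{(i)}|\lesssim a^{i/2}$, and $\varphi^{(i)}$ is supported in $[b,b+\sqrt K]\subset[b,3b]$. We will show that if $h\le ca/d$ with $c$ small, then
\begin{equation}\label{eq:claims}
\|g\|_\infty\lesssim a,\qquad \E_\nu g\gtrsim hb\sqrt a .
\end{equation}
These bounds imply the theorem. Indeed, the sums $\sum_{k<N}\E_{\rho_k}g=(\E_{\rho_N}G-\E_{\rho_0}G)/h$ are bounded in $N$, so $\liminf_k\E_{\rho_k}g\le0$. Pinsker's inequality gives $\E_\nu g-\E_{\rho_k}g\le\|g\|_\infty\sqrt{2H_\nu(\rho_k)}$. Hence $\limsup_kH_\nu(\rho_k)\gtrsim h^2b^2/a\gtrsim Kdh^2$, and Lemma~\ref{lem:radial} supplies the LSI constant.

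\medskip\noindent\emph{The first bound in~\eqref{eq:claims}.}
Let $X_\theta=x-\theta\nabla f(x)+\sqrt{2\theta}\,z$ with $z\sim\N(0,I_d)$. Write $\mathcal LG=\Delta G-\langle\nabla f,\nabla G\rangle$. By It\^o's formula,
\[
g(x)=\frac1h\int_0^h\E\big[\mathcal LG(X_\theta)+\langle\nabla f(X_\theta)-\nabla f(x),\nabla G(X_\theta)\rangle\big]d\theta .
\]
As a function of the radius, $\mathcal LG=\varphi''-V'\varphi'$, so $|\mathcal LG|\lesssim a$. The second term vanishes unless $\|X_\theta\|\le3b$. On that event, $\|\nabla f(x)\|\le\|x\|\le3b+\|X_\theta-x\|$, which implies $\|X_\theta-x\|\le6bh+2\sqrt{2h}\,\|z\|$. Therefore $\|g\|_\infty\lesssim a+\sqrt{ahd}\lesssim a$.

\medskip\noindent\emph{The second bound in~\eqref{eq:claims}.}
Now let the starting point be $\xi\sim\nu$. By~\eqref{eq:defect},
\begin{equation}\label{eq:Eg}
\E_\nu g=\frac1h\int_0^h\theta\,\E\tr\big(\nabla^2f(\xi)\nabla^2G(X_\theta)\big)\,d\theta .
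\end{equation}
We first evaluate the expectation with $\xi$ in place of $X_\theta$. Write $y=\|\xi\|$. On $(b,\infty)$ we have $F'=b^2/y+V'$, $F''=a-b^2/y^2$ and $F'''=2b^2/y^3$. Integration by parts in $y$ gives
\begin{align*}
\E\tr\big(\nabla^2f(\xi)\nabla^2G(\xi)\big)&=\E\Big[F''\varphi''+\frac{b^2F'\varphi'}{y^2}\Big]=\E\Big[\varphi'\Big(F''V'-F'''+\frac{b^2F'}{y^2}\Big)\Big]\\
&=\E\Big[\varphi'\Big(\frac{b^2(b^2-2)}{y^3}+aV'\Big)\Big]\ge\frac b{81}\,\E\varphi'(y)\gtrsim b\sqrt a .
\end{align*}
The last step uses $\int\varphi'=1$ and that the radial density is $\gtrsim\sqrt a$ on the support of $\varphi'$.

It remains to bound the error made by this replacement. At a point $x$ with radius $y$ and direction $\omega=x/y$,
\[
\nabla^2G(x)=\frac{\varphi'}yI_d+\Big(\varphi''-\frac{\varphi'}y\Big)\omega\omega^\top .
\]
So $\nabla^2G$ is Lipschitz in the nuclear norm, with constant
\[
\lesssim d\Big(\frac ab+\frac{\sqrt a}{b^2}\Big)+a^{3/2}\lesssim ab .
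\]
Also $\E_\nu\|\nabla f\|^2=\E_\nu\Delta f\le d$, so $\E\|X_\theta-\xi\|\lesssim\sqrt{hd}\le\sqrt c$. Since $\nabla^2f$ has operator norm at most $1$, the replacement changes the expectation in~\eqref{eq:Eg} by $O(\sqrt c\,ab)$. For small $c$ this is at most half of the main term, because $a\le\sqrt a$. Thus $\E_\nu g\gtrsim hb\sqrt a$, which completes the proof.
\end{proof}

\end{document}
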